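\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Error Thresholds for Maximizing\\ Submodular Functions of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone submodular function of polynomial degree $d$ on $n$ elements can be
maximized exactly from $O(n^d)$ value queries, given unlimited computation. An
example is a coverage function in which each point lies in at most $d$ sets. We
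determine how much adversarial relative error in the oracle is compatible with
near-optimal maximization. Fix $d\geq2$, a cardinality constraint $k\leq n/2$
and a sufficiently small loss $\gamma$. For $\ln(n/\gamma)\leq L\leq k/10^4$,
the largest error at which $e^{\Theta(L)}$ queries give a
$(1-\gamma)$-approximation is, up to factors depending only on $d$,
\[
 \gamma\left[p\Big(\frac Lk\Big)^{d/2}
 +\Big(\frac{L}{k\ln(1/p)}\Big)^{d-1}\right],
 \qquad p=\max\{\gamma,k/n\}.
\]
For small fixed $\gamma$, polynomially many queries and $k\gg\log n$, the
threshold is thus $\Theta((\log n/k)^{d/2})$. The same threshold holds for the
coverage functions above, and for nonnegative sums of copies of any one
monotone submodular function of degree $d$. On general monotone submodular
functions of degree $d$, every fixed ratio above $1-1/e$ requires an exponent
that grows linearly with $d$.
\end{abstract}

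\section{Introduction}

Submodular objectives are often estimated, learned or sketched before they are
optimized, so an algorithm sees their values only approximately. Horel and
Singer~\cite{hs} asked how accurate these values must be in order to choose $k$
out of $n$ elements well. They proved that relative error $n^{-1/2+\beta}$, for
any constant $\beta>0$, rules out a constant approximation with polynomially
many queries. For coverage functions they proved this at error
$n^{-1/3+\beta}$. They also showed that the greedy algorithm keeps its ratio
$1-1/e-o(1)$ when the error is $o(1/k)$.

Over all monotone submodular functions, even an exact oracle does not give more
than $1-1/e$~\cite{nw}. One might conclude that errors below $1/k$ are
harmless. However, many objectives are sums of terms that each involve only a
few elements, and for those an exact oracle reveals the optimum. We show that
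errors far below $1/k$ destroy this information, and we find the scale at which
they stop doing so.

\paragraph{Functions of bounded degree.}
Let $|N|=n$. Every $f:2^N\to\R$ agrees on $\{0,1\}^N$ with a unique multilinear
polynomial $\tilde f$, whose degree we call the \emph{degree} of $f$. For
$x\in[0,1]^N$, the value $\tilde f(x)$ is the expectation of $f$ on a set that
contains each $i$ independently with probability $x_i$. Let $\D_d$ be the class
of monotone submodular functions of degree at most $d$ with $f(\emptyset)=0$.
It contains the following families.
\begin{itemize}
\item \textbf{Coverage functions of frequency $d$.} Each element of $N$ covers
 some points of a weighted universe, and each point is covered by at most $d$
 elements. The case $d=2$ is maximum $k$-vertex cover, with loops allowed.
\item \textbf{Sums of local terms.} Fix a monotone submodular
 $\varphi:2^{[r]}\to\R$ of degree $d$ with $\varphi(\emptyset)=0$. Let
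 $\Cone(\varphi)$ consist of the nonnegative combinations of the functions
 $S\mapsto\varphi(\{j:i_j\in S\})$, for $(i_1,\dots,i_r)\in N^r$. Taking
 $\varphi$ to be the OR of $d$ bits gives the previous family.
\end{itemize}
A function of degree $d$ is determined by its values on sets of size at most
$d$. Hence $O(n^d)$ exact queries suffice to maximize it.

\paragraph{Optimization with errors.}
We call $F$ an \emph{$\eps$-approximation} of $f$ if
$|F(S)-f(S)|\leq\eps f(S)$ for every $S$, where $0\leq\eps<1$. An algorithm
knows the class containing $f$ and may query $F$ on any set. It
\emph{achieves ratio $\alpha$} if, for every $f$ in the class and every such
$F$, with probability at least $2/3$ it returns a set $S$ with $|S|\leq k$ and
\[
 f(S)\geq\alpha\cdot\OPT,\qquad \OPT=\max_{|T|\leq k}f(T).
\]
We count queries and place no limit on computation. Our question is:
\begin{center}
\emph{How small must $\eps$ be before $F$ is nearly as useful as $f$?}
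\end{center}

\subsection{Overview of the results}

The parameter $L$ stands for the logarithm of the query budget. For
$0<p\leq1/2$ define
\begin{equation}\label{eq:psi}
 \Psi_d(p)=p\Big(\frac Lk\Big)^{d/2}+\Big(\frac{L}{k\ln(1/p)}\Big)^{d-1}.
\end{equation}
Throughout, $d\geq2$ and $n\geq2k$.

\begin{itemize}
\item For \textbf{monotone submodular functions of degree $d$}, we give
 matching bounds. Let $\gamma$ be small enough in terms of $d$, let
 $p=\max\{\gamma,k/n\}$ and let $\ln(n/\gamma)\leq L\leq k/10^4$. Ratio
 $1-\gamma$ is impossible with $e^L$ queries if $\eps\geq C\gamma\Psi_d(p)$
 (Theorem~\ref{thm:lower}). It is possible with $e^{CL}$ queries, made in two
 rounds, if $\eps\leq c\gamma\Psi_d(p)$ (Theorem~\ref{thm:upper}). The
 constants $c,C>0$ depend only on $d$.
\item For \textbf{sums of local terms}, the degree alone determines the
 threshold. For every $\varphi$ of degree $d$, every small enough fixed
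 $\gamma$ and all small enough $\eps$, the query complexity $Q$ of ratio
 $1-\gamma$ on $\Cone(\varphi)$ satisfies
 \[
  \ln(n+Q)=\Theta\big(\ln n+k\eps^{2/d}\big)
 \]
 (Corollary~\ref{cor:class}). In this range, polynomially many queries suffice
 exactly when $\eps=O((\log n/k)^{d/2})$. For coverage functions of frequency
 $d$, any fixed $\gamma<2^{-d}$ is small enough.
\end{itemize}

\paragraph{Improving on the greedy ratio.}
Very small errors also obstruct ratios far from $1$. Fix $\alpha>1-1/e$, and
suppose that $n/k$ exceeds a constant depending on $\alpha$.
\begin{itemize}
\item On \textbf{functions of degree $d$}, for $d$ large in terms of $\alpha$,
 ratio $\alpha$ with polynomially many queries requires
 $\eps=O((\log n/k)^{t})$ with $t=\Omega_\alpha(d)$ (Theorem~\ref{thm:any}).
 By our algorithm, linear growth in $d$ is optimal for $\alpha<1$.
\item On \textbf{coverage functions}, of a frequency depending only on
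 $\alpha$, ratio $\alpha$ requires $\exp(\Omega(k^{2\beta/3}))$ queries at
 error $k^{-3/2+\beta}$, for fixed $0<\beta<3/2$
 (Theorem~\ref{thm:coverage}). So the ratio that greedy attains at error
 $o(1/k)$ stays optimal at polynomially smaller errors, even with unlimited
 computation.
\end{itemize}

\subsection{Discussion and related work}

\paragraph{Erroneous oracles.}
Hassidim and Singer~\cite{noise} showed that adversarial error can prevent any
constant approximation, and gave algorithms for random noise. For coverage
functions, Bateni, Esfandiari and Mirrokni~\cite{bem} proved that ratio
$\alpha$ needs $\exp(\Omega(n\eps^2\alpha^2-\log n))$ queries. These lower
bounds and those of~\cite{hs} exclude much smaller ratios than ours, but they
concern errors above $n^{-1/2}$. Ours reach every inverse polynomial error
level. With no error at all, Chakrabarty and Huang~\cite{ch} reconstruct any
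coverage function with a polynomial-size universe. Our hard coverage functions
are of this kind, so their hardness comes entirely from the error.

Horel and Singer measure a solution by its value under $F$. Our lower bounds
hold unchanged for that objective, and our algorithm achieves $1-2\gamma$ for
it. We indicate why at the relevant places.

\paragraph{Origins of the techniques.}
As in~\cite{hs}, our oracles answer with a symmetric function unless the query
is unusually correlated with a hidden set. This method goes back
to~\cite{nw,fmv,vondrak}. The instances of Section~\ref{sec:coverage} are
planted constraint satisfaction problems. For those, Feldman, Perkins and
Vempala~\cite{fpv} proved statistical query lower bounds at additive tolerance
of order $(L/n)^{t/2}$, under $(t-1)$-wise uniform planting.
Section~\ref{sec:coverage} carries this phenomenon over to relative error,
where small sets have to be answered much more accurately. Pairwise
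independence as a source of hardness is familiar from~\cite{am}.

Keeping only the best singletons is a known reduction for coverage functions of
bounded frequency~\cite{sf,manurangsi}. We extend it to $\D_d$ by
symmetrization and Markov's inequality, a combination used in~\cite{ns}.
Extrapolating from small sets is the idea behind approximate
inclusion--exclusion~\cite{ln}. The two terms of \eqref{eq:psi} come from
extrapolating from very large and from very small random sets, and
Theorem~\ref{thm:lower} shows that no other use of the oracle does better.

\paragraph{Scope.}
Our algorithm takes time exponential in $k$. Polynomial time is not to be
expected, because explicit maximum $k$-vertex cover is APX-hard~\cite{petrank}.
We prove the dependence on $\gamma$ to be tight for the whole class $\D_d$. For
its subclasses $\Cone(\varphi)$ we treat $\gamma$ as a constant. We do not know
whether the exponent $3/2$ for coverage functions is optimal.

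\section{Query-complexity lower bounds}

We first give a general criterion for hiding an optimal set. We apply it to
$\D_d$ in Section~\ref{sec:general}, and to coverage functions and other sums
of local terms in Section~\ref{sec:coverage}.

Two properties of \eqref{eq:psi} will be used. If $p,q\in(0,1/2]$ differ by a
factor of at most $A\geq1$, then $\ln(1/p)\leq(1+\log_2A)\ln(1/q)$, and
conversely. Hence $\Psi_d(p)$ and $\Psi_d(q)$ differ by a factor depending only
on $A$ and $d$. Also, since $d-1\geq d/2$,
\begin{equation}\label{eq:psiupper}
 \Psi_d(p)\leq2^d(L/k)^{d/2}\qquad\text{when }L\leq k.
\end{equation}

\paragraph{The hidden set.}
Fix $M\subseteq N$ of size $m\geq2k$ and put $q=k/m$. Let $H$ be a uniformly
random $k$-subset of $M$. To a set $S$ we associate
\[
 y=\frac{|S\cap H|}{k},\qquad z=\frac{|S\cap(M\setminus H)|}{k},\qquad
 u=y+z,\qquad v=y-qu.
\]
Thus $u$ does not depend on $H$, and $v$ has mean zero. We have $|v|\leq1$ on
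the rectangle $(y,z)\in[0,1]\times[0,1/q-1]$. At $S=H$ we have $u=1$ and
$v=1-q$. The next lemma, proved in Appendix~\ref{app:conc}, controls $v$ for
sets of every size.

\begin{lemma}\label{lem:conc}
For each integer $t\geq2$ there is a constant $K_t$ such that, for
$1\leq L\leq k$ and any fixed $S$, with probability at least $1-2e^{-4L}$,
\begin{equation}\label{eq:quiet}
 |v|\leq24\sqrt{L/k}\qquad\text{and}\qquad|v|^t\leq K_t\Psi_t(q)\,u.
\end{equation}
\end{lemma}

\paragraph{Indistinguishability.}
Each construction consists of functions $f^H$ and a function $g$ independent of
$H$ such that, for some $\lambda,\kappa>0$, some integer $t\geq2$ and all $S$
and $H$,
\begin{equation}\label{eq:contact}
 |f^H(S)-g(S)|\leq\lambda|v|^t\qquad\text{and}\qquad f^H(S)\geq\kappa u.
\end{equation}

\begin{lemma}\label{lem:hide}
Assume \eqref{eq:contact}, $1\leq L\leq k/10^4$ and
$\eps\geq K_t\lambda\Psi_t(q)/\kappa$. For any randomized algorithm making at
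most $e^L$ queries, there are a set $H$ and an $\eps$-approximation $F^H$ of
$f^H$ on which, with probability at least $1-e^{-L}$, the output $S$ satisfies
\[
 f^H(S)\leq\max_{|T|\leq k}g(T)+\lambda\big(24\sqrt{L/k}\big)^t.
\]
\end{lemma}

\begin{proof}
Call a set \emph{quiet} if it satisfies \eqref{eq:quiet}. Let $F^H$ equal $g$
on quiet sets and $f^H$ on all other sets. On a quiet set,
$|g-f^H|\leq\lambda K_t\Psi_t(q)u\leq\eps\kappa u\leq\eps f^H$. So $F^H$ is an
$\eps$-approximation of $f^H$.

Fix the random bits of the algorithm and run it on $g$. We may assume that it
respects the query budget and returns a feasible set on every oracle. Its
queries and output form at most $e^L+1$ sets, none of which depends on $H$. By
Lemma~\ref{lem:conc}, all of them are quiet except with probability at most
$2(e^L+1)e^{-4L}\leq e^{-L}$. When they are, the run on $F^H$ is identical to
the run on $g$. Its output is then quiet, and the bound follows from
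\eqref{eq:quiet} and \eqref{eq:contact}. Averaging over the random bits and
then choosing $H$ completes the proof.
\end{proof}

The set $H$ is never quiet, since $1-q\geq1/2>24\sqrt{L/k}$. Hence
$F^H(H)=f^H(H)$, while a quiet output has $F^H(S)=g(S)$. This is why the lower
bounds below also hold when solutions are measured by $F$.

\begin{corollary}\label{cor:gap}
Fix integers $b,t\geq2$ and positive numbers $\lambda,\kappa,\alpha,A_0,A_1$
with $A_0<\alpha A_1$. There is $c>0$, depending only on these, with the
following property. Suppose that $m=bk\leq n$, that \eqref{eq:contact} holds,
that $\max_{|T|\leq k}g(T)\leq A_0$, and that $f^H(H)\geq A_1$ for all $H$. If
$ck\eps^{2/t}\geq1$, then achieving ratio $\alpha$ on the functions $f^H$ takes
more than $\exp(ck\eps^{2/t})$ queries.
\end{corollary}

\begin{proof}
Take $L=ck\eps^{2/t}$, with $c\leq10^{-4}$ so small that
$2^tK_t\lambda c^{t/2}\leq\kappa$ and $A_0+\lambda(24\sqrt c)^t<\alpha A_1$. By
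\eqref{eq:psiupper}, Lemma~\ref{lem:hide} applies. It bounds the success
probability by $e^{-L}<2/3$.
\end{proof}

\subsection{Monotone submodular functions of bounded degree}\label{sec:general}

\paragraph{Constructing the hard functions.}
Consider a smooth function of $(y,z)$ that vanishes at the origin. Suppose that
on the rectangle above its first partial derivatives are nonnegative, and all
its second partial derivatives are nonpositive. Marginal values are integrals
of first derivatives, so it defines a monotone submodular set function. If it
is a polynomial of degree at most $d$, this set function lies in $\D_d$. We
take
\begin{equation}\label{eq:hard}
 g(S)=u-\frac{qu^2}{4},\qquad f^H(S)=g(S)+\lambda v^d,\qquad
 0<\lambda\leq\frac{q}{2d^2}.
\end{equation}
Recall that $qu\leq1$, $|v|\leq1$ and $v=(1-q)y-qz$. The first partial
derivatives of $f^H$ are therefore at least $1/2-\lambda d\geq1/4$. The second
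ones are at most $-q/2+\lambda d^2\leq0$. Hence $f^H\in\D_d$, and
\eqref{eq:contact} holds with $t=d$ and $\kappa=1/4$.

A smaller $q$ hides $H$ better, but it leaves less concavity to absorb the
perturbation. We take $q$ as small as the desired loss and the ground set
allow.

\begin{theorem}\label{thm:lower}
For each $d\geq2$ there are $\gamma_0,C>0$ such that the following holds. Let
$n\geq2k$, $0<\gamma\leq\gamma_0$, $1\leq L\leq k/10^4$ and
$p=\max\{\gamma,k/n\}$. If $\eps\geq C\gamma\Psi_d(p)$, then for every
randomized algorithm making at most $e^L$ queries there is an
$\eps$-approximation of some $f\in\D_d$ on which it obtains
$f(S)\geq(1-\gamma)\OPT$ with probability at most $e^{-L}$.
\end{theorem}

\begin{proof}
Set $K=d^22^{d+3}$, $\gamma_0=1/(2K)$,
$m=\min\{n,\lfloor k/(K\gamma)\rfloor\}$ and $\lambda=2^{d+2}\gamma$. Then
$m\geq2k$, $q\geq K\gamma=2d^2\lambda$ and $p\leq q\leq2Kp$. So
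\eqref{eq:hard} is a valid choice, and for large enough $C$ we have
$\eps\geq4K_d\lambda\Psi_d(q)$.

The maximum of $g$ over feasible sets is $1-q/4$, and
\[
 1-q/4+\lambda2^{-d}\ \leq\ f^H(H)=1-q/4+\lambda(1-q)^d\ \leq\ 1.
\]
Since $24\sqrt{L/k}\leq1/4$, Lemma~\ref{lem:hide} shows that with probability
at least $1-e^{-L}$ the output satisfies
\[
 f^H(S)\leq1-q/4+\lambda4^{-d}\leq f^H(H)-\lambda2^{-d-1}
 \leq(1-2\gamma)f^H(H).\qedhere
\]
\end{proof}

If we allow the degree to exceed $t$ by a constant factor, the gap can be
widened all the way to the greedy ratio. The construction is in
Appendix~\ref{app:any}.

\begin{theorem}\label{thm:any}
For each $\alpha>1-1/e$ there are integers $b,D$ such that the following holds
for every integer $t\geq1$, with some $c=c(\alpha,t)>0$. If $n\geq bk$ and
$ck\eps^{1/t}\geq1$, then achieving ratio $\alpha$ on $\D_{Dt}$ takes more than
$\exp(ck\eps^{1/t})$ queries.
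\end{theorem}

\subsection{Coverage functions and sums of local terms}\label{sec:coverage}

We now build hard functions inside $\Cone(\varphi)$, for a fixed nonzero
$\varphi:2^{[r]}\to\R$. Let $m=bk$, so that $q=1/b$. Let $Y\in\{0,1\}^r$ be a
random vector in which any $t-1$ coordinates are independent Bernoulli$(q)$
variables, where $t\geq2$. Given $Y$, draw $i_1,\dots,i_r$ independently, with
$i_j$ uniform in $H$ if $Y_j=1$ and uniform in $M\setminus H$ otherwise. Define
\[
 f^H(S)=\E\,\varphi(\{j:i_j\in S\}),\qquad g(S)=\tilde\varphi(qu\one).
\]

\begin{lemma}\label{lem:local}
The functions $f^H$ lie in $\Cone(\varphi)$ and satisfy \eqref{eq:contact},
with $\lambda$ and $\kappa$ depending only on $\varphi$ and $b$. Moreover,
$\max_{|T|\leq k}g(T)=\tilde\varphi(q\one)$ and $f^H(H)=\E\,\varphi(Y)$.
\end{lemma}

\begin{proof}
Checking the two values of $Y_j$ gives
$\P[i_j\in S\mid Y]=qu+(Y_j-q)\,v/(1-q)$. Expanding $\tilde\varphi$ around
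$qu\one$ yields
\[
 f^H(S)=\sum_{I\subseteq[r]}\partial_I\tilde\varphi(qu\one)
 \Big(\frac{v}{1-q}\Big)^{|I|}\,\E\prod_{j\in I}(Y_j-q).
\]
The term $I=\emptyset$ is $g(S)$, and the terms with $1\leq|I|<t$ vanish. The
derivatives of $\tilde\varphi$ are bounded on $[0,1]^r$, and $|v|\leq1$, so the
remaining terms are $O_\varphi(|v|^t)$.

Each $i_j$ is uniform in $M$. By monotonicity,
$f^H(S)\geq qu\max_j\varphi(\{j\})$, and this maximum is positive because
$\varphi$ is subadditive and nonzero. The other claims follow from the
definitions.
\end{proof}

\begin{theorem}\label{thm:local}
For every $\varphi$ of degree $d\geq2$ there is $\gamma_\varphi\in(0,1/2]$ such
that, for each $0<\gamma<\gamma_\varphi$, the following holds with some
$c=c(\varphi,\gamma)>0$. If $n\geq2k$ and $ck\eps^{2/d}\geq1$, then achieving
ratio $1-\gamma$ on $\Cone(\varphi)$ takes more than $\exp(ck\eps^{2/d})$
queries. For coverage functions of frequency $d$, one can take
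$\gamma_\varphi=2^{-d}$.
\end{theorem}

\begin{proof}
Take $b=2$ and $t=d$. Let $I$ index a monomial of degree $d$ in
$\tilde\varphi$, with coefficient $a\neq0$. Give $Y$ the density
$1+\operatorname{sign}(a)\prod_{j\in I}(2Y_j-1)$ with respect to the uniform
distribution. Any $d-1$ of its coordinates are independent and uniform.

Put $A_0=\tilde\varphi(\one/2)$. No other monomial of $\tilde\varphi$ contains
$I$, so $A_1:=\E\,\varphi(Y)=A_0+|a|2^{-d}$. Set
$\gamma_\varphi=\min\{1/2,\,1-A_0/A_1\}$, and apply Lemma~\ref{lem:local} and
Corollary~\ref{cor:gap}. For the OR of $d$ bits, $A_0=1-2^{-d}$ and $A_1=1$.
\end{proof}

The hard coverage function is easy to describe. Its points are the tuples in
$M^d$ with an odd number of entries in $H$, and each tuple is covered by its
entries. Taking $n=2k$ and $d>2a$, we see that for every fixed $a>0$, error
$n^{-a}$ forces a constant loss unless $\exp(n^{\Omega(1)})$ queries are made.
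A different choice of $Y$ gives the greedy ratio.

\begin{theorem}\label{thm:coverage}
For each $\alpha>1-1/e$ there are an integer $b$ and $c>0$ such that the
following holds. If $n\geq bk$ and $ck\eps^{2/3}\geq1$, then achieving ratio
$\alpha$ on coverage functions of frequency $b+1$ takes more than
$\exp(ck\eps^{2/3})$ queries.
\end{theorem}

\begin{proof}
Choose $b\geq2$ with $A_0:=1-(1-1/b)^{b+1}<\alpha$, and let $\varphi$ be the OR
of $b+1$ bits. Let $Y=\one$ with probability $b^{-2}$. Otherwise let $Y$ have a
single $1$, in a uniformly random position. For $i\neq j$,
\[
 \E Y_j=\frac1{b^2}+\frac{1-b^{-2}}{b+1}=\frac1b,
 \qquad\E Y_iY_j=\frac1{b^2}.
\]
So the coordinates are pairwise independent, and $\varphi(Y)=1$ always. Apply
Lemma~\ref{lem:local} and Corollary~\ref{cor:gap} with $t=3$ and $A_1=1$.
\end{proof}

\section{Approximation algorithms}

This section matches Theorem~\ref{thm:lower}. The algorithm first uses the
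singleton values to discard all but $O_d(k/\gamma)$ elements. A second round of
queries then estimates $f$ on all remaining $k$-sets at once. We write $f(i)$
for $f(\{i\})$, and $f_S(i)=f(S\cup\{i\})-f(S)$.

\subsection{Reducing the ground set}

Bounded degree limits how much one set can lower the marginal values of all the
elements together.

\begin{lemma}\label{lem:markov}
For $f\in\D_d$ and $S\subseteq N$, we have
$\sum_{i\in N}\big(f(i)-f_S(i)\big)\leq d^2f(S)$. In particular,
$\sum_{i\in S}f(i)\leq d^2f(S)$.
\end{lemma}

\begin{proof}
Let $R$ contain each element independently with probability $x$, and put
\[
 P(x)=\E\big[f(S)+f(R)-f(S\cup R)\big].
\]
This is a polynomial of degree at most $d$, and $P'(0)$ is the first sum. By
subadditivity and monotonicity, $0\leq P\leq f(S)$ on $[0,1]$. Markov's
inequality states that a polynomial of degree at most $d$ bounded in absolute
value by $B$ on $[-1,1]$ has derivative bounded by $d^2B$ there. Applying it to
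$P((1+x)/2)-f(S)/2$ gives $P'(0)\leq d^2f(S)$. For the second claim, all terms
of the sum are nonnegative, and $f_S(i)=0$ for $i\in S$.
\end{proof}

Set $m=\min\{n,\lceil4d^2k/\gamma\rceil\}$ and $q=k/m$. Let $M$ consist of $m$
elements with the largest values of $F(\{i\})$.

\begin{lemma}\label{lem:kernel}
If $\eps\leq1/2$, then some $k$-subset of $M$ has value at least
$(1-2\eps-\gamma/4)\OPT$.
\end{lemma}

\begin{proof}
We may assume $m<n$. Let $O$ be an optimal set and
$\theta=\min_{i\in M}f(i)$. For $o\notin M$ we have
$(1-\eps)f(o)\leq(1+\eps)\theta$, and hence $\theta\geq(1-2\eps)f(o)$.

For any feasible $S$, averaging Lemma~\ref{lem:markov} over $M$ gives an
element $i\in M$ with $f_S(i)\geq\theta-d^2\OPT/m$. Start from $O\cap M$ and
add such an element $|O\setminus M|$ times. The result is feasible and has
value at least
\[
 f(O\cap M)+(1-2\eps)\sum_{o\in O\setminus M}f(o)-\frac{kd^2}{m}\OPT
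 \ \geq\ (1-2\eps-\gamma/4)\OPT,
\]
by subadditivity. Pad it to size $k$ inside $M$ if necessary.
\end{proof}

Splitting $M$ into feasible sets also gives
\begin{equation}\label{eq:fM}
 f(M)\leq\lceil m/k\rceil\OPT\leq2\,\OPT/q.
\end{equation}

\subsection{Estimating all feasible sets}

For each $k$-subset $S$ of $M$, we estimate the mean of $f$ under a few
distributions that lean towards $S$, and then extrapolate. Importance sampling
lets one batch of queries serve every $S$.

\begin{lemma}\label{lem:sample}
Let $0<\eps<1$. Let $\mu$ be a distribution on $2^M$, and for each $k$-subset
$S$ of $M$ let $\nu_S$ be a distribution with
$\sum_R\nu_S(R)^2/\mu(R)\leq V$. Then $O_d(m^3V/\eps^2)$ nonadaptive queries
yield numbers $X_S$ such that, with probability at least $1-\frac1{3(d+1)^2}$,
\[
 \big|X_S-\E_{\nu_S}f\big|\leq\eps\,\E_{\nu_S}f+2\eps\,\OPT/k
 \qquad\text{for all }S.
\]
\end{lemma}

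\begin{proof}
For $R\sim\mu$, the variable $F(R)\nu_S(R)/\mu(R)$ has mean $\E_{\nu_S}F$ and
variance at most $4Vf(M)^2$. By Chebyshev's inequality, an average of
$\lceil16Vm^2/\eps^2\rceil$ samples is within $\eps f(M)/m$ of this mean with
probability at least $3/4$. The median of $J$ independent averages fails with
probability at most $e^{-J/8}$. Take $J=O_d(m)$ and a union bound over the at
most $2^m$ sets $S$. Finally, $\eps f(M)/m\leq2\eps\,\OPT/k$ by \eqref{eq:fM},
and $|\E_{\nu_S}F-\E_{\nu_S}f|\leq\eps\,\E_{\nu_S}f$.
\end{proof}

Suppose that a polynomial of degree at most $d$ is known to within $\eta$ at
$d+1$ equally spaced points, with spacing $h$. At a point within distance $w$
of all of them, Lagrange interpolation recovers its value to within
\begin{equation}\label{eq:lagrange}
 \eta\sum_{j=0}^d\frac{(w/h)^d}{j!\,(d-j)!}\leq2\eta\,(w/h)^d.
\end{equation}
The next two lemmas give the two terms of \eqref{eq:psi}. Both assume
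$0<\eps<1$, $q\leq1/2$ and $1\leq L\leq k$.

\begin{lemma}[Large queries]\label{lem:large}
With $O_d(m^3e^{(d+1)L}/\eps^2)$ nonadaptive queries, one can with probability
at least $2/3$ estimate $f(S)$ for all $k$-subsets $S$ of $M$ to within
\[
 O_d\big(\eps\,q^{-1}(k/L)^{d/2}\big)\cdot\OPT.
\]
\end{lemma}

\begin{proof}
The polynomial $P_S(x,s)=\tilde f(x\one_M+s\one_S)$ has degree at most $d$, and
$P_S(0,1)=f(S)$. Put $h=\frac1{2d}\sqrt{L/k}$ and consider the grid
\[
 x\in\Big\{\frac{j}{2(d+1)}:1\leq j\leq d+1\Big\},\qquad
 s\in\{0,h,\dots,dh\}.
\]
At a grid point we have $x,s\leq1/2$. Let $\mu$ and $\nu_S$ be the product
distributions with marginals $x\one_M$ and $x\one_M+s\one_S$. Then
\[
 \sum_R\frac{\nu_S(R)^2}{\mu(R)}=\Big(1+\frac{s^2}{x(1-x)}\Big)^k
 \leq e^{(d+1)L},
\]
because $s^2\leq L/(4k)$ and $x(1-x)\geq1/(4d+4)$. The exponent is $k$ and not
$m$, since the two distributions differ only on $S$.

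By Lemma~\ref{lem:sample} and \eqref{eq:fM}, with probability at least $2/3$ we
obtain every $P_S$ on the whole grid to within $6\eps\,\OPT/q$. By
\eqref{eq:lagrange}, extrapolating to $x=0$ multiplies the error by at most
$2(d+1)^d$. Extrapolating next to $s=1$ multiplies it by at most $2h^{-d}$.
\end{proof}

\begin{lemma}[Small queries]\label{lem:small}
With $O_d(m^3q^{-3d}e^{3dL}/\eps^2)$ nonadaptive queries, one can with
probability at least $2/3$ estimate $f(S)$ for all $k$-subsets $S$ of $M$ to
within
\[
 O_d\Big(\eps\big(k\ln(1/q)/L\big)^{d-1}\Big)\cdot\OPT.
\]
\end{lemma}

\begin{proof}
Put $h=\lceil L/\ln(1/q)\rceil$ and $V=(e/q)^{dh}$. Since $e/q\leq q^{-3}$, we
have $V\leq q^{-3d}e^{3dL}$. If $dh>k$, query all $\binom mk\leq V$ sets
directly. The error is at most $\eps\,\OPT$, which suffices because
$k\ln(1/q)/L\geq\ln2$.

Otherwise, let $P_S(a)$ be the mean of $f$ over the $a$-subsets of $S$. A
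monomial on $j$ elements of $S$ has mean $\binom aj/\binom kj$. So $P_S$ is a
polynomial in $a$ of degree at most $d$, with $P_S(0)=0$ and $P_S(k)=f(S)$. By
subadditivity and Lemma~\ref{lem:markov},
\[
 P_S(a)\leq\frac ak\sum_{i\in S}f(i)\leq\frac{ad^2}{k}\OPT
 \qquad(a=0,1,\dots,k).
\]
For $a\in\{h,2h,\dots,dh\}$, let $\mu$ and $\nu_S$ be uniform on the
$a$-subsets of $M$ and of $S$, respectively. Then
$\sum_R\nu_S(R)^2/\mu(R)=\binom ma/\binom ka\leq(e/q)^a\leq V$.
Lemma~\ref{lem:sample} gives all these values $P_S(a)$ to within
$(d^3+2)\eps(h/k)\OPT$. By \eqref{eq:lagrange}, extrapolating to $a=k$ leaves
an error of at most $2(d^3+2)\eps(k/h)^{d-1}\OPT$.
\end{proof}

\begin{theorem}\label{thm:upper}
For each $d\geq2$ there are $c,C>0$ such that the following holds. Let
$n\geq2k$, $0<\gamma\leq1/2$, $1\leq L\leq k$ and $p=\max\{\gamma,k/n\}$. If
$\eps\leq c\gamma\Psi_d(p)$, then ratio $1-\gamma$ can be achieved on $\D_d$
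with at most $n+(k/\gamma)^Ce^{CL}$ queries, made in two rounds.
\end{theorem}

\begin{proof}
Increasing $\eps$ only weakens the assumption on $F$, so let
$\eps=c\gamma\Psi_d(p)$. For small $c$, \eqref{eq:psiupper} gives
$\eps\leq\gamma/8$. The first round queries the singletons and determines $M$.
We have $p/(5d^2)\leq q\leq p$, and therefore $\Psi_d(q)=\Theta_d(\Psi_d(p))$.

In the second round, use Lemma~\ref{lem:large} if the first term of $\Psi_d(q)$
is the larger one, and Lemma~\ref{lem:small} otherwise. With probability at
least $2/3$, all estimates have error $O_d(\eps/\Psi_d(q))\OPT$. This is at
most $\gamma\OPT/4$ for small $c$. Return a set with the largest estimate. By
Lemma~\ref{lem:kernel}, its value is at least
\[
 (1-2\eps-\gamma/4-\gamma/2)\OPT\geq(1-\gamma)\OPT.
\]
The query bound follows from $1/q\leq m\leq5d^2k/\gamma$ and
$\eps\geq c\gamma^2k^{-d/2}$.
\end{proof}

Measured by $F$, the same output has ratio at least
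$(1-\gamma)\frac{1-\eps}{1+\eps}\geq1-2\gamma$. When $L\geq\ln(n/\gamma)$, the
number of queries is $e^{O_d(L)}$, so Theorems~\ref{thm:lower}
and~\ref{thm:upper} match. The algorithm also matches Theorem~\ref{thm:local}.

\begin{corollary}\label{cor:class}
Fix $\varphi$ of degree $d\geq2$ and $0<\gamma<\gamma_\varphi$. There is
$\eps_0>0$ such that, for $n\geq2k$ and $\eps\leq\eps_0$, the least number $Q$
of queries that achieves ratio $1-\gamma$ on $\Cone(\varphi)$ satisfies
\[
 \ln(n+Q)=\Theta_{\varphi,\gamma}\big(\ln n+k\eps^{2/d}\big).
\]
\end{corollary}

\begin{proof}
The lower bound is trivial if $k\eps^{2/d}$ is bounded, and otherwise follows
from Theorem~\ref{thm:local}. For the upper bound, take $c$ from
Theorem~\ref{thm:upper}, and put $\eps_0=c\gamma^2$ and
$L=\max\{1,k(\eps/\eps_0)^{2/d}\}\leq k$. Since $p\geq\gamma$, we have
$c\gamma\Psi_d(p)\geq\eps_0(L/k)^{d/2}\geq\eps$, so that theorem applies.
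\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Write $s=|S\cap M|$, $a=|S\cap H|$, $\mu=qs\leq k$, $Z=a-\mu$ and $\ell=4L$. We
may assume $s>0$. Then
\[
 v=Z/k,\qquad|Z|\leq\max\{a,\mu\}\leq s,\qquad
 \frac{|v|^t}{u}=\frac{|Z|^t}{s\,k^{t-1}}.
\]
The moment generating function of the hypergeometric variable $a$ is at most
that of the corresponding binomial variable~\cite[Theorem~4]{hoeffding}. So the
usual Chernoff bounds hold:
\[
 \P[|Z|>\delta\mu]\leq2e^{-\delta^2\mu/3}\quad(0<\delta\leq1),\qquad
 \P[a\geq x]\leq e^{(\theta-1)\mu}\theta^{-x}\quad(\theta\geq1).
\]

\paragraph{Case 1: $\mu\geq3\ell$.}
Except with probability $2e^{-\ell}$, we have
$|Z|\leq\sqrt{3\mu\ell}\leq\sqrt{12kL}$. Then
\[
 \frac{|v|^t}{u}\leq q\Big(\frac{3\ell}{k}\Big)^{t/2}
 \Big(\frac\mu k\Big)^{t/2-1}\leq q\Big(\frac{3\ell}{k}\Big)^{t/2}.
\]

\paragraph{Case 2: $\sqrt q\,\ell\leq\mu<3\ell$.}
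Taking $\theta=2$ gives $\P[a\geq6\ell]\leq e^{3\ell}2^{-6\ell}\leq e^{-\ell}$.
Outside this event, $|Z|\leq6\ell$. Since $s\geq\ell/\sqrt q$,
\[
 \frac{|v|^t}{u}\leq6^t\sqrt q\,\Big(\frac\ell k\Big)^{t-1}
 \leq6^t\Big(\frac{2t\ell}{k\ln(1/q)}\Big)^{t-1}.
\]
The last step uses $e^x\geq(x/t)^{t-1}$ with $x=\frac12\ln(1/q)$.

\paragraph{Case 3: $\mu<\sqrt q\,\ell$.}
Taking $\theta=q^{-1/2}$ gives
$\P[a\geq4\ell/\ln(1/q)]\leq e^{\ell}e^{-2\ell}=e^{-\ell}$. Also
$\mu\leq\ell/\ln(1/q)$, because $\sqrt q\ln(1/q)\leq2/e$. Outside this event we
therefore have $|Z|\leq4\ell/\ln(1/q)\leq6\ell$. Since $|Z|\leq s$,
\[
 \frac{|v|^t}{u}\leq\Big(\frac{4\ell}{k\ln(1/q)}\Big)^{t-1}.
\]

In each case $|v|^t/u=O_t(\Psi_t(q))$. As $6\ell=24L\leq24\sqrt{kL}$, each case
also gives $|v|\leq24\sqrt{L/k}$.\qed

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

We start from a smooth version of the classical hard
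instance~\cite{nw,vondrak}, which agrees with a symmetric function near $v=0$.
We then replace it by a polynomial of degree $O(t)$ that agrees with a
symmetric one to order $2t$. Fix $\delta\in(0,1/3)$ with
$1-1/e+2\delta<\alpha(1-3\delta)$.

\paragraph{A smooth instance.}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$. Define $w:\R\to\R$ by
\[
 w(0)=1,\qquad w'(0)=-1,\qquad w''(y)=e^{-y}\chi(y/\delta-1).
\]
Then $w(y)=e^{-y}$ for $y\leq\delta$. On $[0,1]$ we have $w''\geq0$ and
$-1\leq w'\leq-e^{-2\delta}$, so $w\geq0$ there and $w(1)\leq2\delta$. Put
\[
 f_0=1-e^{-z}w(y),\qquad g_0=1-e^{-y-z}.
\]
On $[0,1]\times[0,\infty)$, both functions have nonnegative first and
nonpositive second partial derivatives. For $B>0$ define
\[
 G(u)=1-e^{-u}+\delta(1-e^{-u/2}),\qquad\beta=\chi(z-B)\,(f_0-g_0).
\]
With $\chi$ evaluated at $z-B$, we have
$G+\beta=\chi f_0+(1-\chi)g_0+\delta(1-e^{-u/2})$.

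Differentiate this expression once or twice in $(y,z)$. The only terms that can
have the wrong sign are those containing a derivative of $\chi$. They vanish
outside the strip $B\leq z\leq B+1$ and are $O(e^{-B})$ inside it. The
derivatives of $\delta(1-e^{-u/2})$ have strictly the right sign everywhere,
and in the strip their magnitude is at least $(\delta/4)e^{-(B+2)/2}$. We fix
$B$ so large that all first derivatives of $G+\beta$ are strictly positive and
all second derivatives are strictly negative.

Fix an integer $b\geq2(B+2)/\delta$, and let $q=1/b$ and
$\mathcal R=[0,1]\times[0,b-1]$. If $\beta\neq0$ at a point of $\mathcal R$,
then $y>\delta$ and $u<B+2$, so $v=y-qu>\delta/2$. Moreover,
$G\leq1-1/e+\delta$ on $[0,1]$, and $G+\beta\geq1-2\delta$ at $(y,z)=(1,0)$.

\paragraph{A polynomial instance.}
We now use the coordinates $(u,v)$. Multiply $\beta$ by smooth cutoffs that
equal $1$ for $u\geq0$ and for $v\geq\delta/2$, respectively. This leaves
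$\beta$ unchanged on $\mathcal R$, and lets us assume that it is smooth on
$\R^2$ and vanishes whenever $u\leq-1$ or $v\leq\delta/4$.

Let $\omega=\partial_u^2\partial_v^2\beta$ and $\eta>0$. By the Weierstrass
theorem, there is a polynomial $P$ with $|P-\omega|\leq\eta$ on the box
$[-1,b]\times[-1,1]$. For an integer $J\geq32/\delta^2$ put
\[
 A(v)=\P\big[\mathrm{Bin}(Jt,v^2)\geq t\big].
\]
This is a polynomial of degree at most $2Jt$. It is divisible by $v^{2t}$ and
maps $[-1,1]$ into $[0,1]$. For $\delta/4\leq v\leq1$ the binomial variable has
mean at least $Jt\delta^2/16\geq2t$, so Chebyshev's inequality gives
$1-A(v)\leq64/(J\delta^2)$. For $v\leq\delta/4$ we have $\omega=0$. We can thus
choose $J$, independently of $t$, so that on the whole box
\[
 |AP-\omega|\leq A|P-\omega|+(1-A)|\omega|\leq2\eta.
\]

Let $\hat\beta$ be obtained by integrating $AP$ twice in $v$ from $0$ and twice
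in $u$ from $-1$. The same operation applied to $\omega$ returns $\beta$. Hence
$\hat\beta-\beta$ and its partial derivatives of order at most two are
$O_b(\eta)$ on the box. The polynomial $\hat\beta$ is divisible by $v^{2t}$ and
has degree at most $2Jt+\deg P+4$. Choose also a polynomial $\hat G$ with
$\hat G(0)=0$ that is within $\eta$ of $G$ in $C^2[0,b]$. With $m=bk$, define
\[
 g(S)=\hat G(u),\qquad f^H(S)=\hat G(u)+\hat\beta(u,v).
\]

The rectangle $\mathcal R$ is compact and the derivative inequalities for
$G+\beta$ are strict. So we can fix $\eta$, depending only on $\alpha$, such
that the following hold.
\begin{itemize}
\item On $\mathcal R$, the first partial derivatives of $\hat G+\hat\beta$ in
 $(y,z)$ are at least some $\kappa>0$, and the second ones are negative.
\item $\max_{|T|\leq k}g(T)\leq1-1/e+2\delta$ and $f^H(H)\geq1-3\delta$.
\end{itemize}
Since $f^H(\emptyset)=0$, it follows that $f^H\geq\kappa u$, and that
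$f^H\in\D_{Dt}$ for an integer $D$ depending only on $\alpha$. Divisibility
gives $|f^H-g|\leq\lambda|v|^{2t}$, with $\lambda$ depending only on $\alpha$
and $t$. The theorem follows from Corollary~\ref{cor:gap}, applied with $2t$ in
place of $t$.\qed

\end{document}
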